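# Limits on convex and eigenvalue formulations of max-min SINR precoding for fixed MIMO receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear precoder that maximizes the worst signal to interference plus noise ratio (SINR) of $K$ fixed receivers under a total power budget. Wiesel, Eldar and Shamai found it through a quasi convex program, or by bisection. If the beam directions are frozen, the problem is convex on a logarithmic scale, and is also an ordinary eigenvalue problem of size $K+1$. We show that both simplifications fail for the full problem.

First, allowing any number of users and any noise variances, we characterize the finite sets of points that lie on an optimal power versus SINR curve. In this class, bisection is optimal among deterministic methods that only query the minimal power. Already for three users, no differentiable, channel independent change of scale makes all the curves convex.

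Second, we find the smallest eigenvalue problem that yields the exact optimum when combined with arithmetic and radicals. For $K\ge4$ and almost every complex channel with at least $K$ transmit dimensions, its size is an explicit number $E_K=15,66,305,1478,\dots$, which is at least $\sqrt{(K-1)!}$. With at most three users, radicals always suffice.

## 1 INTRODUCTION

In many multiple input multiple output (MIMO) systems the receivers cannot be modified, and interference must be handled by a precoder. Wiesel, Eldar and Shamai [1] treated two designs of this kind. Minimizing the power for a given SINR is a second order cone program. Maximizing the worst SINR for a given power is less tractable. They wrote it as a generalized eigenvalue problem (GEVP), a quasi convex program whose pencil depends on the unknown precoder. They also solved it by bisection, and gave closed forms for diagonal and symmetric channels.

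There are good reasons to hope for more. With frozen beam directions, SINR optimization is an eigenvalue problem of size $K+1$ [2]. It is also a geometric program, and hence convex after taking logarithms [3]. If a centralized receiver is designed together with the precoder, one eigendecomposition and water filling suffice [4]. We ask whether the GEVP for fixed receivers can be simplified in either of these ways.

Later work has concentrated on algorithms and structure. Fixed point methods were shown to converge geometrically in [5], and the form of the optimal precoder is surveyed in [6]. Cavalcante and Stańczak [7] proved, for general concave interference models, that the optimal SINR increases with the budget while the SINR per unit power does not. Hunger and Joham [8] showed that the mean squared error region at a fixed power can be non convex for three users. A closed form for a two user balancing problem appears in [9]. We know of no earlier converse to the monotonicity properties, and no lower bound for exact solutions.

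Algebraic lower bounds are known for other problems. Bajaj [10] applied Galois theory to geometric optimization, and Bannister et al. [11] treated algorithms that may extract roots of polynomials of bounded degree. Our model of computation and the group theoretic argument follow theirs. The algebraic degree of semidefinite programs with generic data was found in [12], but precoding data are highly structured. For a related determinant problem with an unknown diagonal, degrees were computed numerically in [13].

Our first contribution shows that monotonicity is essentially all that can be said about the tradeoff. Finitely many pairs $(\gamma_j,P_j)$, ordered by SINR, lie on the optimal curve of some system if and only if $P_j/\gamma_j$ is constant or strictly increasing. Here the number of users and the noise variances are free. The construction turns the rank bound of [1] into a switch that acts at a prescribed SINR. A version with three users excludes convex reformulation by a differentiable, channel independent change of scale.

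Our second contribution attaches an algebraic curve to each channel. For almost all noise variances and budgets, one eigenvalue problem whose size is the degree of this curve gives the optimum. If the degree is at least five, no finite number of smaller ones does. We compute the largest possible degree $E_K$, and show that almost every complex channel with at least $K$ transmit dimensions attains it:

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $E_K$ | 1 | 4 | 15 | 66 | 305 | 1478 |

This bound concerns exact solutions. It does not limit the speed of numerical approximation.

Section 2 sets up the problem, and Section 3 states the algebraic results that we use. Convex formulations are treated in Section 4 and eigenvalue formulations in Section 5. Sections 6 and 7 contain special cases and applications. Two geometric lemmas are proved in the appendices.

Matrices and vectors are set in boldface. We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\mathbf\Lambda=\mathrm{diag}\{\lambda_i\}$. Vector inequalities hold elementwise, $\succeq$ is the semidefinite order, and "almost every" refers to Lebesgue measure.

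## 2 PROBLEM FORMULATION

The receivers observe $\mathbf y=\mathbf{HTb}+\mathbf w$. Here $\mathbf b$ holds $K\ge2$ independent symbols of unit variance, $\mathbf T$ is the precoder, and $w_i$ has variance $\sigma_i^2>0$. The $K\times N$ matrix $\mathbf H$ includes the fixed receivers and has nonzero rows $\mathbf h_i^H$. The power is $\mathrm{Tr}\{\mathbf T^H\mathbf T\}$. The fixed transmitter of [1] is absorbed into $\mathbf H$ by choosing an orthonormal basis of its range. We have

$$\mathrm{SINR}_i=\frac{|[\mathbf{HT}]_{i,i}|^2}{\sum_{j\ne i}|[\mathbf{HT}]_{i,j}|^2+\sigma_i^2}.$$

Let $\mathcal P(\gamma)$ be the least power that gives every user SINR $\gamma$. Let $\mathcal S(P_o)$ be the largest worst SINR under the budget $P_o$. A *system* is a channel together with its noise variances.

Put $\mathbf G=\mathbf{HH}^H$. For $\boldsymbol\lambda>0$ define

$$g_i(\boldsymbol\lambda)=\mathbf h_i^H\Big(\mathbf I+\sum_{j\ne i}\lambda_j\mathbf h_j\mathbf h_j^H\Big)^{-1}\mathbf h_i=\min_{\mathbf z:\,z_i=1}\Big\{\mathbf z^H\mathbf G\mathbf z+\sum_{j\ne i}\frac{|z_j|^2}{\lambda_j}\Big\}.\tag{1}$$

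The second expression is the regularized least squares identity. It shows that $g_i$ is nonincreasing in $\boldsymbol\lambda$ and nondecreasing in $\mathbf G$. We rely on the following known facts.

**Lemma 1** ([1, Lemma 1 and Theorems 1–3], [2], [14]). *A target $\gamma>0$ is feasible if and only if the equations*

$$\lambda_ig_i(\boldsymbol\lambda)=\gamma,\qquad i=1,\dots,K,\tag{2}$$

*have a positive solution. This solution $\boldsymbol\lambda(\gamma)$ is unique, and the following hold.*

1. *$\mathcal P(\gamma)=\sum_i\sigma_i^2\lambda_i(\gamma)$, and $\mathcal S$ is the inverse of $\mathcal P$. An optimal precoder follows from $\boldsymbol\lambda(\gamma)$ by arithmetic and square roots.*
2. *If $\boldsymbol\lambda>0$ and $\lambda_ig_i(\boldsymbol\lambda)\ge\gamma$ for all $i$, then $\gamma$ is feasible and $\boldsymbol\lambda(\gamma)\le\boldsymbol\lambda$.*
3. *Feasibility implies $\gamma/(1+\gamma)\le\mathrm{rank}(\mathbf G)/K$. If $\mathbf G$ is invertible, every target is feasible.*

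Note that $\boldsymbol\lambda(\gamma)$ does not depend on the noise. By part 2, it is nondecreasing in $\gamma$ and nonincreasing in $\mathbf G$. Hence $\lambda_i(\gamma)/\gamma=1/g_i(\boldsymbol\lambda(\gamma))$ is also nondecreasing in $\gamma$.

Let $f=\det(\mathbf I+\mathbf{\Lambda G})$, and let $f_i$ be $f$ with $\lambda_i$ set to zero. Then

$$m_i:=[(\mathbf I+\mathbf{\Lambda G})^{-1}]_{i,i}=\frac{f_i}{f}=1-\frac{\lambda_i}{f}\frac{\partial f}{\partial\lambda_i}=\frac1{1+\lambda_ig_i}.\tag{3}$$

Thus (2) reads $m_1=\dots=m_K=1/(1+\gamma)$.

**Lemma 2.** *The Jacobian of $(m_1,\dots,m_K)$ is nonsingular at $\boldsymbol\lambda=\mathbf0$ and at every $\boldsymbol\lambda>0$. Consequently, feasibility is an open condition, and $\boldsymbol\lambda(\gamma)$ is analytic in $\gamma$ and continuous in $\mathbf G$.*

*Proof.* At the origin the Jacobian is $-\mathrm{diag}\{G_{ii}\}$. For $\boldsymbol\lambda>0$, put $\mathbf M=(\mathbf I+\mathbf\Lambda^{1/2}\mathbf G\mathbf\Lambda^{1/2})^{-1}$. Differentiation gives

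$$-\lambda_j\frac{\partial m_i}{\partial\lambda_j}=\delta_{ij}M_{ii}-|M_{ij}|^2.$$

Row $i$ of this matrix sums to $[\mathbf M-\mathbf M^2]_{i,i}\ge\mathrm{eig}_{\min}(\mathbf M)(1-m_i)>0$. The matrix is therefore strictly diagonally dominant. The remaining claims follow from the implicit function theorem and uniqueness in Lemma 1. ∎

## 3 REVIEW OF ALGEBRAIC TOOLS

The material in this section is not needed for Section 4.

We call a complex matrix *generic* if its entries are algebraically independent over $\mathbb Q$. Any two algebraically independent tuples of the same length are related by a field automorphism of $\mathbb C$. Hence algebraic counts agree for all generic matrices of a given size. We use parametric transversality in its usual form: if an algebraic family of maps is transverse to a smooth subvariety, so is its generic member.

The *degree* of a curve is the number of points in which it meets a general hyperplane. We denote the Euler characteristic by $\chi$.

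**Fact 1** (uniform position [15, Ch. III, §1], with [16]). *Let $\Gamma\subset\mathbb C^K$ be an irreducible curve of degree $d$, defined over an algebraically closed subfield $F$. Consider an affine hyperplane whose coefficients are algebraically independent over $F$. It meets $\Gamma$ in $d$ distinct points. Over the field generated by $F$ and these coefficients, the Galois group of the points is the symmetric group $S_d$.*

**Fact 2** (Huh [17]). *Let $V$ be a smooth, irreducible, closed subvariety of $(\mathbb C^*)^n$ of dimension $K$. A monomial with sufficiently general exponents has exactly $(-1)^K\chi(V)$ critical points on $V$.*

For a partition $\nu$, let $\tau_\nu$ be the number of standard Young tableaux of shape $\nu$. Let $a_1>\dots>a_r\ge0$ and $b_1>\dots>b_r\ge0$ be the arm and leg lengths of its diagonal boxes. Put

$$\beta_\nu=\det\left[\binom{a_i+b_j}{a_i}\right]_{i,j=1}^r,$$

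with $\tau_\emptyset=\beta_\emptyset=1$.

**Fact 3** (Parusiński and Pragacz [18]). *Let $X$ be a smooth projective variety. Let $\mathbf R$ map a trivial bundle to a vector bundle $\mathcal E$ of the same rank, and suppose that it is transverse to every locus of matrices of fixed rank. Then*

$$\chi(\{\det\mathbf R\ne0\})=\sum_\nu(-1)^{|\nu|}\beta_\nu\int_Xc(TX)\,s_\nu(\mathcal E).$$

*Here $c(TX)$ is the total Chern class, and $s_\nu(\mathcal E)$ is the Schur polynomial in the Chern roots of $\mathcal E$.*

This is the equal rank case of their formula, written for the complement of the degeneracy locus. The series also appears as $\tilde s_0$ in [19].

## 4 CONVEX FORMULATIONS

In Section 4.1 we determine which tradeoffs occur. Section 4.2 treats changes of scale, and Section 4.3 treats bisection.

### 4.1 ATTAINABLE TRADEOFFS

Theorem 3 of [1] states that $\mathcal P$ is continuous and increasing. The next theorem gives all the constraints on its values at finitely many points.

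**Theorem 1.** *Let $0<\gamma_1<\dots<\gamma_n$ and $P_1,\dots,P_n>0$. There is a system, with some number of users and some noise variances, satisfying $\mathcal P(\gamma_j)=P_j$ for all $j$ if and only if the sequence $P_j/\gamma_j$ is constant or strictly increasing. The channel can be chosen real and invertible.*

The construction uses one user who has a strong shared channel and a weak private one. Below a threshold, the shared dimensions serve everyone cheaply. Above it, the other users exhaust them, and only the private channel remains.

**Lemma 3.** *Let $0<a<b$ and $\epsilon>0$. There is a real positive definite $\mathbf G$, of some size $k$, such that*

$$\frac{\lambda_k(\gamma)}\gamma\le\epsilon\quad(\gamma\le a),\qquad 1-\epsilon\le\frac{\lambda_k(\gamma)}\gamma\le1\quad(\gamma\ge b).$$

*Proof.* Choose positive integers $r,k$ with

$$\frac a{1+a}<\frac rk<\frac r{k-1}<\frac b{1+b}.$$

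Define $\mathbf v_1,\dots,\mathbf v_k\in\mathbb C^r$ by

$$[\mathbf v_l]_p=k^{-1/2}\exp\Big(\frac{2\pi\sqrt{-1}}k\,l\Big(p-\frac{r+1}2\Big)\Big).$$

Then $\sum_l\mathbf v_l\mathbf v_l^H=\mathbf I$, and any $r$ of these vectors are independent by the Vandermonde formula. Their Gram matrix $\mathbf\Pi$ is an orthogonal projection with diagonal $r/k$. It is real because the frequencies are symmetric about zero. Take

$$\mathbf G=A\mathbf\Pi+\mathbf e_k\mathbf e_k^T+\eta\mathbf I,\qquad A,\eta>0.\tag{4}$$

*Low targets.* For the Gram matrix $A\mathbf\Pi$, the vector $\boldsymbol\lambda=(t/A)\mathbf1$ gives $m_i=1-\frac rk\frac t{1+t}$. Fix $t$ so large that this is below $1/(1+a)$. Since $\mathbf G\succeq A\mathbf\Pi$, Lemma 1 gives $\lambda_k(a)\le t/A$. Fix $A\ge t/(a\epsilon)$. The first claim then holds for every $\eta$, by monotonicity of $\lambda_k(\gamma)/\gamma$.

*High targets.* Since $\mathbf G\succeq\mathbf e_k\mathbf e_k^T$, (1) gives $g_k\ge1$, and so $\lambda_k(\gamma)\le\gamma$. Now set $\gamma=b$ and let $\eta\downarrow0$. Each $\lambda_l$ is monotone in $\eta$. Let $J\subseteq\{1,\dots,k-1\}$ index those that tend to infinity.

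If $J$ were empty, the limit would solve (2) with $\eta=0$. The target $b$ would then be feasible for the first $k-1$ users, whose Gram matrix has rank $r$. This contradicts part 3 of Lemma 1.

Suppose that $1\le|J|\le r$, and take $i\in J$. Choose a unit vector $\mathbf u$ with $\mathbf u^H\mathbf v_i\ne0$ that is orthogonal to $\mathbf v_l$ for all $l\in J\setminus\{i\}$. Monotonicity in $\mathbf G$ and the Cauchy-Schwarz inequality give

$$g_i\ge\frac{A|\mathbf u^H\mathbf v_i|^2}{1+A\sum_{l\notin J}\lambda_l|\mathbf u^H\mathbf v_l|^2}.$$

The right side stays away from zero, contradicting $\lambda_ig_i=b$.

Hence $|J|>r$. There is therefore a vector $\mathbf z$ supported on $J\cup\{k\}$ with $z_k=1$ and $\mathbf\Pi\mathbf z=\mathbf0$. Substituting it in (1) yields

$$1\le g_k\le1+\eta\|\mathbf z\|^2+\sum_{l\in J}|z_l|^2/\lambda_l\longrightarrow1.$$

Thus $\lambda_k(b)/b\to1$. Monotonicity gives the second claim for small $\eta$. ∎

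*Proof of Theorem 1.* The function $\mathcal P(\gamma)/\gamma$ is nondecreasing and analytic on the interval of feasible targets. It is therefore constant or strictly increasing.

For the converse, let $\mathcal C\subset\mathbb R^n$ consist of the vectors $(\mathcal P(\gamma_j)/\gamma_j)_j$ of systems with real invertible channels. Scaling the noise variances scales this vector. Placing two systems on orthogonal dimensions adds their vectors. Hence $\mathcal C$ is a convex cone.

Diagonal channels give all positive constant vectors. Next, apply Lemma 3 with $(a,b)=(\gamma_{j-1},\gamma_j)$ and $\mathbf H=\mathbf G^{1/2}$. Set $\sigma_k^2=1$ and let the other variances tend to zero. Since $\epsilon$ is arbitrary, the closure of $\mathcal C$ contains every step vector $(0,\dots,0,1,\dots,1)$.

The positive, strictly increasing vectors form the interior of the cone generated by these $n$ steps. A convex subset of $\mathbb R^n$ contains the interior of its closure, so all these vectors belong to $\mathcal C$. ∎

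### 4.2 CHANGE OF SCALE

For frozen beam directions, the feasible pairs $(\log\gamma,\log P)$ form a convex set [3]. No differentiable scales do the same for the full problem.

**Theorem 2.** *Let $\phi,\psi:(0,\infty)\to\mathbb R$ be differentiable with positive derivatives, and let $K\ge3$. There is a system with $K$ users and a real invertible channel for which*

$$\{(\phi(\gamma),\psi(P)):P\ge\mathcal P(\gamma)\}\tag{5}$$

*is not convex.*

*Proof.* Take (4) with $k=3$, $r=1$ and $A=3$, so that $\mathbf G=\mathbf1\mathbf1^T+\mathbf e_3\mathbf e_3^T+\eta\mathbf I$. We compute $q(\gamma)=\lim_{\eta\to0}\lambda_3(\gamma)$.

For $\gamma>1$, the high target argument of Lemma 3 applies and gives $q(\gamma)=\gamma$.

For $\eta=0$ and $\boldsymbol\lambda=(p,p,q)$, direct calculation gives

$$g_1=g_2=\Big(1+p+\frac q{1+q}\Big)^{-1},\qquad g_3=1+\frac1{1+2p}.$$

For $0<q<1$, equations (2) are satisfied by

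$$p=\frac{2q}{1-q},\qquad\gamma=\frac{2q(1+q)}{1+3q}.\tag{6}$$

Here $\gamma$ increases from $0$ to $1$, with derivative $(2+4q+6q^2)/(1+3q)^2$. By Lemma 2, (6) determines $q(\gamma)$ for $\gamma<1$. Monotonicity gives $q(1)=1$. At $\gamma=1$, the left derivative of $q$ is $4/3$ and the right derivative is $1$. Consequently $\psi\circ q\circ\phi^{-1}$ is not convex.

Add $K-3$ users on orthogonal dimensions, and set $\sigma_3^2=1$. Let the other variances tend to zero, and then let $\eta\to0$. The functions $\mathcal P$ converge pointwise to $q$. Pointwise limits preserve convexity, so $\psi\circ\mathcal P\circ\phi^{-1}$ is non convex for one of these systems. ∎

Projections of convex sets are convex. Hence no auxiliary variables or reparameterization of $\mathbf T$ can make the constraints jointly convex with $\phi(\gamma)$ and $\psi(P)$ for all channels. The theorem does not cover scales tailored to the channel, or programs that are convex only for each fixed $P_o$.

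### 4.3 OPTIMALITY OF BISECTION

Bisection only compares $\mathcal P(\gamma)$ with $P_o$. In the worst case, knowing the value itself is of no further use.

**Corollary 1.** *Suppose that a deterministic algorithm is given $P_o$ and an interval $[l_0,u_0]$ containing $\mathcal S(P_o)$, where $0<l_0<u_0$. Its only access to the system is through $n$ exact evaluations of $\mathcal P$. Over systems with any number of users and any noise variances, its worst case error is at least $2^{-n-1}(u_0-l_0)$. Bisection attains this bound.*

*Proof.* An adversary maintains an interval $(l,u)$, initially $(l_0,u_0)$. It answers a query $\gamma$ by choosing the ratio $\mathcal P(\gamma)/\gamma$.

If $\gamma\le(l+u)/2$, the ratio is chosen in $(0,P_o/u_0)$, and $l$ becomes $\max(l,\gamma)$. Otherwise the ratio is chosen in $(P_o/l_0,\infty)$, and $u$ becomes $\min(u,\gamma)$. Both ranges are open, so the ratios can be kept strictly increasing in $\gamma$. Repeated queries receive their earlier answers.

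After $n$ queries, $u-l\ge2^{-n}(u_0-l_0)$. For any $\gamma^*\in(l,u)$, adding the pair $(\gamma^*,P_o)$ keeps the ratios strictly increasing. By Theorem 1, some system agrees with all the answers and has $\mathcal S(P_o)=\gamma^*$. The worst case error is thus at least $(u-l)/2$. Bisection attains the bound by returning the midpoint of its last interval. ∎

## 5 EIGENVALUE FORMULATIONS

We now turn to exact solutions. Fix any countable set of constants. We say that a number is *computable with eigenvalue problems of size $n$* if it can be obtained from these constants and the data in finitely many steps of the following kinds:

- an arithmetic operation or a complex conjugation;
- a radical of any order;
- an eigenvalue of a matrix, or of a regular pencil, of size at most $n$ whose entries have already been obtained.

The number and choice of steps may depend on the instance in any way. The model covers linear systems of any size, as well as eigenvector and singular value decompositions of size at most $n$. The SINR is computable from the precoder, so lower bounds for $\mathcal S(P_o)$ also apply to every optimal precoder.

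### 5.1 THE BALANCE CURVE

Allow $\boldsymbol\lambda$ to be complex, and consider

$$Z_{\mathbf G}=\{\boldsymbol\lambda\in\mathbb C^K:f\ne0,\ m_1=\dots=m_K\}.$$

If $\mathbf G$ has a nonzero diagonal, this set is a smooth curve near the origin. The *balance curve* $\Gamma_{\mathbf G}$ is the closure of its unique irreducible component through the origin. We denote its degree by $d(\mathbf G)$.

For a channel, $\boldsymbol\lambda(\gamma)\to\mathbf0$ as $\gamma\to0$. By analyticity, the whole path $\boldsymbol\lambda(\gamma)$ lies on $\Gamma_{\mathbf G}$, which is thus its Zariski closure. The target $\gamma=1/m_1-1$ is a nonconstant rational function on the curve. By Lemma 1, the solution of the SINR optimization lies in the intersection of $\Gamma_{\mathbf G}$ with the hyperplane

$$\sum_i\sigma_i^2\lambda_i=P_o.\tag{7}$$

**Theorem 3.** *Fix any channel, and put $d=d(\mathbf G)$. Let $F$ be the algebraic closure of the field generated by the constants, the entries of $\mathbf H$, and their conjugates. Assume that $\sigma_1^2,\dots,\sigma_K^2,P_o$ are algebraically independent over $F$, as holds for almost every choice.*

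1. *Over $F(\sigma_1^2,\dots,\sigma_K^2,P_o)$, the minimal polynomial of $\mathcal S(P_o)$ has degree $d$ and Galois group $S_d$.*
2. *One eigenvalue problem of size $d$ suffices to compute $\mathcal S(P_o)$ and an optimal precoder. If $d\le4$, radicals suffice.*
3. *If $d\ge5$, then $\mathcal S(P_o)$ is not computable with eigenvalue problems of size $d-1$.*

*Proof.* Write $k_0=F(\sigma_1^2,\dots,\sigma_K^2,P_o)$. By Fact 1, (7) meets the curve in $d$ points, which have Galois group $S_d$ over $k_0$. None of these points is defined over $F$, so $\gamma$ is defined at each of them.

We claim that $\gamma$ separates the points. Let $\mathbf p\ne\mathbf q$ be two of them. The $K+1$ coefficients of (7) satisfy two independent linear equations over $F(\mathbf p,\mathbf q)$. Since these coefficients are algebraically independent over $F$, the field $F(\mathbf p,\mathbf q)$ has transcendence degree at least two. If $\gamma(\mathbf p)=\gamma(\mathbf q)$, both points would be algebraic over $F(\gamma(\mathbf p))$, a contradiction. This proves part 1.

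An automorphism of $\mathbb C$ that fixes $\mathbf G$ preserves $\Gamma_{\mathbf G}$, because it preserves $Z_{\mathbf G}$ and the origin. Hence the coefficients of $\prod_{\mathbf p}(x-\gamma(\mathbf p))$ lie in $\mathbb Q(\mathbf G,\sigma_1^2,\dots,\sigma_K^2,P_o)$. The companion matrix of this polynomial has $\mathcal S(P_o)$ as an eigenvalue. An automorphism that fixes this field and $\mathcal S(P_o)$ also fixes the optimal $\boldsymbol\lambda$, since $\gamma$ separates the points. So $\boldsymbol\lambda$ is obtained by arithmetic, and Lemma 1 gives the precoder. This proves part 2.

For part 3, suppose that such a computation exists. It places $\mathcal S(P_o)$ in the last field of a tower $k_0\subseteq\dots\subseteq k_s$. Each extension is the splitting field of a binomial or of a polynomial of degree less than $d$. Conjugation is accommodated by also splitting the conjugate polynomial after each step. Thus each $\mathrm{Gal}(k_{j+1}/k_j)$ is solvable or has order at most $(d-1)!$.

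Let $\mathcal G_j$ be the Galois group over $k_j$ of the polynomial in part 1. Then $\mathcal G_{j+1}$ is normal in $\mathcal G_j$, and $\mathcal G_j/\mathcal G_{j+1}$ is a quotient of $\mathrm{Gal}(k_{j+1}/k_j)$.

Suppose that $\mathcal G_j$ contains the alternating group $A_d$ and $\mathcal G_{j+1}$ does not. Since $d\ge5$, the group $\mathcal G_{j+1}$ is trivial. The quotient is then non solvable and has order at least $d!/2>(d-1)!$, which is impossible. Hence $\mathcal G_s\supseteq A_d$, and the polynomial has no root in $k_s$. This is a contradiction. ∎

### 5.2 THE DEGREE OF THE BALANCE CURVE

With the notation of Section 3, define

$$D_n=\sum_{|\nu|=n}\tau_\nu\beta_\nu,\qquad E_K=\sum_{j=1}^K(-1)^{j-1}\binom KjD_{K-j}.\tag{8}$$

The values $D_0,\dots,D_6$ are $1,1,2,6,22,90,396$. They give the table in Section 1.

**Theorem 4.** *Every channel with $K$ users satisfies $d(\mathbf G)\le E_K$. If $N\ge K$, equality holds for almost every complex $K\times N$ channel. Moreover,*

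$$\sqrt{(K-1)!}\le E_K\le3^K\sqrt{K!}.\tag{9}$$

We will count the poles of a linear function on the curve. For this purpose, let $\lambda_i=v_i/u_i$ range over the projective line. On $X=(\mathbb P^1)^K$, put

$$\mathbf R=\mathrm{diag}\{u_i\}+\mathrm{diag}\{v_i\}\mathbf G,\qquad U=\{\det\mathbf R\ne0\}.$$

The set $U$ is smooth and irreducible. It is affine, being the complement of an ample divisor. The functions (3) extend to $U$ as

$$m_i=\frac{u_i}{\det\mathbf R}\frac{\partial\det\mathbf R}{\partial u_i}.$$

In particular, $m_i=1$ where $\lambda_i=0$, and $m_i=0$ where $\lambda_i=\infty$. Let $\mu=(m_1,\dots,m_K):U\to\mathbb C^K$. The next two lemmas hold for all $K\ge1$, and are proved in Appendices A and B.

**Lemma 4.** *Let $\mathbf G$ be generic, and let a sequence in $U$ converge to $x^0\in X\setminus U$. Then $\|\mu\|\to\infty$. If $m_1=\dots=m_K$ along the sequence, then no coordinate of $x^0$ is infinite.*

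**Lemma 5.** *For generic $\mathbf G$, the map $\mu$ is finite and has degree $D_K$.*

We also need to pass from generic channels to special ones.

**Lemma 6.** *If channels with $d(\mathbf G_n)\le d$ converge to a channel with Gram matrix $\mathbf G$, then $d(\mathbf G)\le d$.*

*Proof.* A general linear map $L:\mathbb C^K\to\mathbb C^2$ sends $\Gamma_{\mathbf G}$ to a plane curve of the same degree. For each $n$, choose a polynomial of degree at most $d$ that vanishes on $L(\Gamma_{\mathbf G_n})$, with a coefficient vector of unit norm. A subsequence converges to a nonzero polynomial. By Lemma 2, the limit vanishes at $L(\boldsymbol\lambda(\gamma))$ for every $\gamma$ that is feasible for $\mathbf G$. It therefore vanishes on $L(\Gamma_{\mathbf G})$. ∎

*Proof of Theorem 4.* In the first three steps, $\mathbf G$ is a generic complex matrix.

*Step 1: the fiber at infinite SINR.* No $\lambda_i$ vanishes on $\mu^{-1}(\mathbf0)$, so we may use $x_i=1/\lambda_i$. With $\mathbf Y=(\mathrm{diag}\{x_i\}+\mathbf G)^{-1}$, we have

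$$m_i=x_iY_{ii}.\tag{10}$$

Let $\mathbf G$ vary, and use $(\mathbf x,\mathbf Y)$ as coordinates on the space of pairs $(\mathbf x,\mathbf G)$. The map (10) is a submersion along its zero set, except where $x_i=Y_{ii}=0$ for some $i$. This exceptional part has dimension at most $K^2-1$, so it contains no pair with generic $\mathbf G$. By parametric transversality, $\mathbf0$ is a regular value of $\mu$. By Lemma 5, its fiber has exactly $D_K$ points.

Now impose $x_i=0$ for all $i$ in a set $J$. By block inversion, the remaining equations are those of the same problem for the Schur complement of the block $\mathbf G_{J,J}$. This complement is a generic matrix of size $K-|J|$, so there are $D_{K-|J|}$ such points. By inclusion and exclusion, exactly $E_K$ points of the fiber have an infinite coordinate $\lambda_i$. In particular,

$$D_{K-1}\le E_K\le D_K.\tag{11}$$

*Step 2: irreducibility.* Let $C\subset U$ be defined by the $K-1$ equations $m_1=\dots=m_K$, and denote the common value by $m$. Since $\mu$ is finite, every component of $C$ is a curve. Points with a zero or infinite coordinate have $m\in\{0,1\}$, so there are finitely many of them.

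Take any point of $C$ with finite nonzero coordinates that is not algebraic over $\mathbb Q(\mathbf G)$. Every component has infinitely many such points. The matrix $\mathbf V=(\mathbf I+\mathbf{\Lambda G})^{-1}$ has a constant diagonal, and

$$\mathbf G=\mathbf\Lambda^{-1}(\mathbf V^{-1}-\mathbf I).\tag{12}$$

The pair $(\boldsymbol\lambda,\mathbf V)$ has $K^2+1$ free entries. They generate $\mathbb Q(\mathbf G,\boldsymbol\lambda)$, which has transcendence degree $K^2+1$. They are therefore algebraically independent.

It follows that any two such pairs are related by an automorphism of $\mathbb C$. By (12) this automorphism fixes $\mathbf G$, and so it preserves $\Gamma_{\mathbf G}$. Choosing the first point on $\Gamma_{\mathbf G}$ shows that all such points lie on $\Gamma_{\mathbf G}$. Thus $C$ and $\Gamma_{\mathbf G}$ agree up to finitely many points.

*Step 3: counting poles.* The degree of $\Gamma_{\mathbf G}$ is the number of poles, with multiplicity, of a general linear function of $\boldsymbol\lambda$ on its smooth projective model. At a pole some $\lambda_i$ is infinite. By Lemma 4, the corresponding point of $X$ belongs to $U$. It therefore has $m=0$, and is one of the $E_K$ points found in Step 1.

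At each of these points $\mu$ is locally invertible. Hence $C$ is smooth there, with local coordinate $m$. By (10), $\lambda_i=Y_{ii}/m$ has at most a simple pole. A general linear function thus has exactly one simple pole at each of these points. This gives $d(\mathbf G)=E_K$.

*Step 4: physical channels.* A nonzero polynomial in the entries of a matrix cannot vanish on all positive definite Hermitian matrices. Hence $\mathbf{HH}^H$ is generic for almost every complex $\mathbf H$ with $N\ge K$. Any channel, after padding with zero columns, is a limit of such channels. Lemma 6 gives $d(\mathbf G)\le E_K$ in general.

*Step 5: growth.* By the Lindström-Gessel-Viennot lemma [20], $\beta_\nu$ counts families of disjoint lattice paths from $(a_i,0)$ to $(0,b_i)$ with left and up steps. The nested paths through the corners $(a_i,b_i)$ form one such family. Hence $1\le\beta_\nu\le2^{|\nu|}$. There are at most $2^n$ partitions of $n$, and $\sum_{|\nu|=n}\tau_\nu^2=n!$. Therefore

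$$\sqrt{n!}\le D_n\le2^n\sqrt{2^nn!}.$$

Together with (11), this proves (9). ∎

## 6 SPECIAL CASES

### 6.1 DIAGONAL AND SYMMETRIC CHANNELS

For a diagonal channel, $\lambda_i(\gamma)=\gamma/G_{ii}$. If $\mathbf G$ is invariant under permutations of the users, uniqueness forces $\boldsymbol\lambda(\gamma)$ to be a multiple of $\mathbf1$. In both cases the balance curve is a line and $d(\mathbf G)=1$. This accounts for the two closed forms in [1].

### 6.2 TWO AND THREE USERS

Put $t_i=\lambda_iG_{ii}$ and $c_{ij}=1-|G_{ij}|^2/(G_{ii}G_{jj})$. For two users, $f_1=f_2$ means $t_1=t_2=t$, and

$$t=\frac{P_o}{\sigma_1^2/G_{11}+\sigma_2^2/G_{22}},\qquad\mathcal S(P_o)=c_{12}t+(1-c_{12})\frac t{1+t}.$$

This is concave in $P_o$, so the restriction $K\ge3$ in Theorem 2 is necessary.

For three users, the equations $f_1=f_2=f_3$ become

$$t_2+t_3+c_{23}t_2t_3=t_1+t_3+c_{13}t_1t_3=t_1+t_2+c_{12}t_1t_2.$$

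Eliminating $t_3$ through (7) leaves two equations of degree at most two in the plane. The optimum is an isolated solution, by Lemma 2 and because $\mathcal P$ is nonconstant. There are at most four isolated solutions, and automorphisms that fix the data permute them. Every instance with three users is therefore solvable by radicals. With four users this fails for almost every complex channel with $N\ge4$, as we show next.

## 7 APPLICATIONS

### 7.1 RANDOM CHANNELS

In a fading system the noise variances and the budget are given, and the channel is random. The lower bound carries over to this setting, and in a weaker form to real and overloaded systems.

**Corollary 2.** *Fix the noise variances and $P_o$. For almost every $K\times N$ channel in each class below, $\mathcal S(P_o)$ is not computable with eigenvalue problems of size less than*

1. *$E_K$, for complex channels with $N\ge K\ge4$;*
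2. *$E_{\lfloor K/2\rfloor}$, for real channels with $N\ge K\ge8$;*
3. *$E_{N-1}$, for complex channels with $5\le N<K$.*

*In the first class, one eigenvalue problem of size $E_K$ suffices for almost every channel.*

*Proof.* Include the $\sigma_i$ and $P_o$ among the constants, and close the constants under conjugation. Consider channels whose real parameters are algebraically independent over these constants. In each class they have full measure, and they share one value of $d(\mathbf G)$ because they are related by automorphisms. By Lemma 6, this value is the maximum over the class.

In the first class the maximum is $E_K$. For the other two, note that $d(\mathbf G_1\oplus\mathbf G_2)\ge d(\mathbf G_1)$, since the first balance curve projects onto a dense subset of the second.

For the second class, take a generic complex square channel with $\lfloor K/2\rfloor$ users, and write it as a real channel of twice the size. Its path is $(\boldsymbol\lambda(\gamma),\boldsymbol\lambda(\gamma))$, so the degree is unchanged. Add an orthogonal user if $K$ is odd, and pad with zero columns. For the third class, take a generic square block of size $N-1$, and place the other users on the remaining dimension.

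It remains to meet the hypothesis of Theorem 3. Choose positive $s_0,\dots,s_K$ that are algebraically independent over the constants and the channel parameters. The instance

$$\mathbf H'=\mathrm{diag}\{s_i/s_0\}\mathbf H,\qquad\sigma_i'=s_i\sigma_i,\qquad P_o'=s_0^2P_o$$

has the same optimum and the same degree. Its real parameters are algebraically independent, so Theorem 3 applies to it. The original data are computable from it by arithmetic and square roots. The lower bounds follow.

Finally, this rescaling identifies the intersection points of the two instances and preserves their values of $\gamma$. The companion matrix construction in Theorem 3 therefore applies to the original instance as well. ∎

For example, the alternating algorithm of [2] solves one eigenvalue problem of size $K+1$ in each iteration. Under independent Rayleigh fading with $N\ge K\ge4$ and a fixed starting point, it almost surely never reaches the exact optimum, since $K+1<E_K$.

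### 7.2 VARYING THE POWER OVER TIME

Since $\mathcal S$ need not be concave, a transmitter can gain by varying its power even on a static channel. Suppose that every time slot uses the max-min precoder for its own power $P$.

**Corollary 3.** *If $E\{P\}=P_o$, then $E\{\mathcal S(P)\}\le2\mathcal S(P_o)$. Over systems with any number of users and any noise variances, the factor $2$ cannot be reduced, even with two power levels.*

*Proof.* Since $\mathcal S$ is increasing and $\mathcal S(P)/P$ is nonincreasing, $\mathcal S(P)\le(1+P/P_o)\mathcal S(P_o)$. Averaging gives the bound.

For $0<\epsilon<1/2$, Theorem 1 provides a system with

$$\mathcal S(\epsilon)=1-\epsilon,\qquad\mathcal S(1)=1,\qquad\mathcal S(1/\epsilon)=(1-\epsilon)/\epsilon.$$

Use power $1/\epsilon$ for a fraction $\epsilon/(1+\epsilon)$ of the time, and power $\epsilon$ otherwise. The average power is $1$, and the average SINR is $2(1-\epsilon)/(1+\epsilon)$. ∎

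## 8 CONCLUSION AND FUTURE WORK

We examined two ways of simplifying the SINR optimization of [1], both of which succeed when the beam directions are frozen. Convexity under a differentiable, channel independent change of scale fails from three users on. Solvability by radicals fails from four users on. For $K\ge4$ and almost every complex channel with $N\ge K$, the smallest eigenvalue problem that gives the exact optimum has size $E_K$.

Several questions remain. Our bounds for real and overloaded channels are not claimed to be sharp, and exact degrees in these classes would be of interest. Theorem 1 allows many users, and leaves open which curves occur for a given $K$. Finally, we have not excluded a single conic program for $\mathcal S(P_o)$ whose coefficients depend on $P_o$.

## A BEHAVIOR AT THE BOUNDARY

In this appendix we prove Lemma 4. We first construct coordinates near $x^0$.

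Let $O$ be the set of indices with $\lambda_i(x^0)=0$. Put $t_i=\lambda_i$ for $i\in O$, and $t_i=1/\lambda_i$ otherwise. Let $B=\{i:t_i(x^0)=0\}$, so that $B\setminus O$ indexes the infinite coordinates. In this chart, row $i$ of $\mathbf R$ is $\mathbf e_i^T+t_i\mathbf e_i^T\mathbf G$ for $i\in O$, and $t_i\mathbf e_i^T+\mathbf e_i^T\mathbf G$ otherwise. With $\Delta=\det\mathbf R$,

$$m_i=\frac{t_i}\Delta\frac{\partial\Delta}{\partial t_i},\qquad i\notin O.\tag{13}$$

On the face where $t_i=0$ for all $i\in B$, the rows indexed by $O$ are unit vectors. The complementary principal block $\mathbf R'$ is a block of $\mathrm{diag}\{t_i\}+\mathbf G$. As a function of the face coordinates and $\mathbf G$, it is a submersion. For generic $\mathbf G$, the map from the face to $\mathbf R'$ is therefore transverse to every locus of fixed rank.

Let $j\ge1$ be the corank of $\mathbf R(x^0)$. Choose an invertible submatrix of size $K-j$ that includes the rows and columns in $O$. Let $\mathbf W$ be its $j\times j$ Schur complement in $\mathbf R$. Near $x^0$,

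$$\Delta=e\det\mathbf W,\qquad\mathbf W(x^0)=\mathbf0,$$

where $e$ is holomorphic and nonvanishing.

On the face, $\mathbf W$ is the corresponding Schur complement in $\mathbf R'$. Its entries are local equations of the corank $j$ locus. By transversality, their differentials along the face are independent. Hence the entries of $\mathbf W$, together with the $t_i$ for $i\in B$, form part of a holomorphic coordinate system at $x^0$.

In these coordinates, take the vector field $\xi=\sum_{p,q}W_{pq}\,\partial/\partial W_{pq}$. It vanishes at $x^0$, annihilates $t_i$ for $i\in B$, and satisfies $\xi\det\mathbf W=j\det\mathbf W$. By (13),

$$j+\frac{\xi e}e=\frac{\xi\Delta}\Delta=\sum_{i\notin B}\frac{\xi t_i}{t_i}\,m_i.$$

The left side tends to $j$, while every coefficient $\xi t_i/t_i$ tends to zero. Hence $\|\mu\|\to\infty$.

Now suppose that all $m_i$ equal $m$ along the sequence, and that some $i$ belongs to $B\setminus O$. Let $\zeta=\partial/\partial t_i$ in the new coordinates. It annihilates $\mathbf W$ and the other $t_l$ with $l\in B$. Thus

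$$t_i\frac{\zeta e}e=t_i\frac{\zeta\Delta}\Delta=m\Big(1+t_i\sum_{l\notin B}\frac{\zeta t_l}{t_l}\Big).$$

Since $t_i\to0$, this forces $m\to0$, contradicting $\|\mu\|\to\infty$. ∎

## B THE DEGREE OF $\mu$

In this appendix we prove Lemma 5. By Lemma 4, $\mu$ is a proper morphism of affine varieties, and is therefore finite. Its general fiber lies in $U^\circ=U\cap(\mathbb C^*)^K$, because elsewhere some $m_i$ equals $0$ or $1$.

The functions $\lambda_1,\dots,\lambda_K,f$ embed $U^\circ$ as a smooth closed subvariety of $(\mathbb C^*)^{K+1}$. By (3), the critical points of $f^{\alpha_0}\prod_i\lambda_i^{\alpha_i}$ are the solutions of $m_i=1+\alpha_i/\alpha_0$. Fact 2 gives

$$\deg\mu=(-1)^K\chi(U^\circ).\tag{14}$$

The matrix $\mathbf R$ maps the trivial bundle to $\mathcal E=\bigoplus_i\mathcal O_i(1)$, where $\mathcal O_i(1)$ comes from the $i$th factor of $X$. The Chern roots $y_i$ of $\mathcal E$ satisfy $y_i^2=0$. Only squarefree monomials survive in $s_\nu(\mathcal E)$, and each has coefficient $\tau_\nu$.

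Consider a face $(\mathbb P^1)^k$ of $X$, obtained by setting each of $K-k$ coordinates to $0$ or $\infty$. By Appendix A, the restriction of $\mathbf R$ to this face is transverse to all rank loci. The total Chern class of the face is $\prod_i(1+2y_i)$, taken over its free coordinates. By Fact 3, the intersection of the face with $U$ has Euler characteristic

$$\chi_k=\sum_{n=0}^k(-1)^n\binom kn2^{k-n}D_n.$$

There are $2^j\binom Kj$ faces of codimension $j$. Inclusion and exclusion yields

$$\chi(U^\circ)=\sum_{j=0}^K(-2)^j\binom Kj\chi_{K-j}=\sum_{n=0}^K(-1)^n\binom Kn(2-2)^{K-n}D_n=(-1)^KD_K.$$

With (14), this gives $\deg\mu=D_K$. ∎
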